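# The Resolution of the k-Spectrum: Graphs with Equal k-Correlations Differ in Õ(n²/k) Edges

Claude

*Autonomous unpublished manuscript*

## Abstract

The $k$-Spectra of Bellante, Plávala and Luongo (2025) form a hierarchy of permutation-invariant graph embeddings. We determine how fast their worst-case error decays with the order $k$. Two $n$-vertex graphs with the same $k$-Spectrum are within edit distance $\varepsilon n^2$ once $k\ge C\varepsilon^{-1}\ln^3 n\,\ln^4(2/\varepsilon)$. This holds for all directed graphs with any number of categorical node and edge features. Conversely, order $\Omega(\varepsilon^{-1}\ln^3 n)$ is necessary for simple graphs, from small constant $\varepsilon$ down to $\varepsilon=n^{-1+\gamma}$. The same bounds, with $\ln^2 n$ in place of $\ln^3 n$, govern reconstruction from induced subgraphs with a given number of vertices. The rate $1/k$ is quadratically faster than sampling arguments allow. We obtain it by reweighting rooted graphs with Cauchy random projections.

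## 1 Introduction

A permutation-invariant embedding lets a learning algorithm compare graphs without regard to node numbering. Affordable embeddings have collisions, and the harm done by a collision depends on how different the two graphs are. The natural measure is the *edit distance*: the number of vertex pairs that must be changed to make the graphs isomorphic.

Bellante et al. (2025) extended the Skew Spectrum of Kondor and Borgwardt (2008) to correlations of any order $k$, and proposed $k$ as a way to exchange computation for expressivity. Existing bounds mostly concern the order at which all collisions disappear. For unweighted graphs, the argument of Müller (1977) shows that order $O(n\log n)$ suffices. For real weights, Hordan et al. (2026) give a quadratic lower bound and a cubic upper bound.

Much less is known at lower orders. If two graphs have the same induced subgraphs on $s$ vertices, the inverse counting lemma bounds their cut distance by $O(1/\sqrt{\log s})$ (Borgs et al., 2008). This does not control edit distance, as two independent random graphs show. Exact reconstruction holds for almost all graphs at $s=3\log_2 n$ (Farhadian, 2018), but can fail at $s=\alpha n$ for every $\alpha<1$ (Nýdl, 1992). Dahan et al. (2026) bound edit distance under the much stronger hypothesis of Weisfeiler–Leman (WL) equivalence.

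We therefore ask:

> *How different can two graphs with the same $k$-Spectrum be, and at what rate does this error shrink as $k$ grows?*

Let $E_n(k)$ be the largest edit distance between two $n$-vertex graphs with the same unreduced $k$-Spectrum. The *$s$-deck* of a graph is the multiset of isomorphism types of its induced $s$-vertex subgraphs.

**Theorem 1.1 (Order versus resolution).** *There is an absolute constant $C$ such that, for all $n\ge2$ and $k\ge\ln^3 n$,*
$$E_n(k)\le C\,\frac{n^2\ln^3 n}{k}\,\ln^4\!\Big(\frac{2k}{\ln^3 n}\Big).$$
*For each $\gamma\in(0,1)$ there is $c>0$ such that, for large $n$ and $\ln^3 n\le k\le n^{1-\gamma}$,*
$$E_n(k)\ge c\,\frac{n^2\ln^3 n}{k}.$$
*Both statements hold for graphs with the same $k$-deck if every $\ln^3 n$ is replaced by $\ln^2 n$.*

The upper bounds allow any number of binary features, and the lower bounds use simple graphs. For example, for any fixed $\alpha>0$, two graphs with the same $\lceil\alpha n\rceil$-deck differ in only $O(n\log^6 n)$ edges.

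The paper makes three contributions.

1. *Cauchy weights.* We introduce a reweighting that separates distributions at distance $\eta$ at a rate almost linear in $\eta$ per sampled vertex (Section 4).
2. *The rate $1/k$.* We apply these weights at all scales simultaneously, through a single maximization, to prove the upper bounds (Section 5).
3. *Lower bounds.* We show that the powers of $\ln n$ are exact (Section 6).

## 2 Background

**Notation.** We write $V=[n]$ with $n\ge2$, and $\mathrm{TV}(P,Q)=\frac12\|P-Q\|_1$. We use the Chernoff, Hoeffding and Paley–Zygmund inequalities in their standard forms.

### 2.1 Graphs and edit distance

A *graph with $d$ binary orbits* assigns a vector $a(v,w)\in\{0,1\}^d$ to each ordered pair of distinct vertices. This covers directed and multilayer graphs, and one-hot encoded node and edge features. We record the graph through its *labels*
$$A(v,w)=(a(v,w),a(w,v))\quad(v\ne w),\qquad A(v,v)=*.$$
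Thus $A(v,w)$ and $A(w,v)$ determine each other. The edit distance is
$$\mathrm{ed}(A,B)=\min_{\pi\in\mathbb S_n}\#\big\{\{v,w\}:A(v,w)\ne B(\pi v,\pi w)\big\}.$$

### 2.2 Correlations and decks

Put $f(g)=a(g(n),g(n-1))$ for $g\in\mathbb S_n$. The *$k$-correlation* is
$$\mathcal S^{(k)}_f(g_1,\dots,g_{k-1})=\mathbb E_{g\in\mathbb S_n}\,f(g)\otimes f(gg_1)\otimes\dots\otimes f(gg_{k-1}).$$
The $k$-Spectrum is its Fourier transform in the last argument and carries the same information.

The entries of $\mathcal S_f^{(k)}$ are the averages, over all renumberings, of the degree-$k$ monomials in the bits of $a$. Factors may be repeated. So two graphs have the same $k$-Spectrum exactly when all polynomials of degree at most $k$ have the same average on them.

For $s>n$, the $s$-deck will mean the $n$-deck. The next lemma is a local form of Müller's argument.

**Lemma 2.1 (From spectra to decks).** *If $k\ge1+s\log_2 n$, graphs with the same $k$-Spectrum have the same $s$-deck.*

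*Proof.* Assume $s\le n$. Let $\mathcal Y$ be the set of bit arrays induced by $s$-tuples of distinct vertices in either graph, so $|\mathcal Y|\le2n^s\le 2^k$. On any set $I$ of more than $k$ coordinates, some assignment is missing from $\mathcal Y$. Its indicator vanishes on $\mathcal Y$ and equals $\pm\prod_{i\in I}y_i$ plus terms of lower degree.

By induction, every function on $\mathcal Y$ is a polynomial of degree at most $k$. Applying this to the indicator of each array shows that the array is equally frequent in the two graphs. ∎

### 2.3 Functions of rooted graphs

Fix graphs $A,B$. A *rooted graph* with $t$ roots is an element $x=(K,c)$ of $\Omega_t=\{A,B\}\times V^t$. For a tuple $z$ of vertices, let $K[z]=(K(z_i,z_j))_{i,j}$. This array also records which entries of $z$ coincide.

A function $F:\Omega_t\to\mathbb R$ has *cost $r$* if
$$F(K,c)=\mathbb E_{w\in V^r}\,\psi(K[c,w])$$
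for some $\psi$ that does not depend on $K$. Costs add under products. If $A$ and $B$ have the same $s$-deck and $t+r\le s$, then
$$\mathbb E_c\,F(A,c)=\mathbb E_c\,F(B,c).\tag{1}$$

The *type* of a vertex $v$ is $\tau_x(v)=(K(c_i,v))_{i\le t}$. Let $P(x)$ be the distribution of the type of a uniform vertex. Every linear function of $P(x)$ has cost $1$.

## 3 Types, predictors and matchings

Describing vertices by their adjacency to a small core is a standard device in approximate isomorphism (Arora et al., 2002; Fischer and Matsliah, 2008; Dahan et al., 2026). We need a version in which every vertex has few errors.

A *predictor* $\phi$ maps a pair of types to a label. An *error* of $x=(K,c)$ is an ordered pair $(v,w)$ with $v\ne w$ and $K(v,w)\ne\phi(\tau_x(v),\tau_x(w))$. We say that it goes from $v$ to $w$.

**Lemma 3.1 (Accurate roots).** *Let $0<\delta\le\frac12$ and $t\ge4\delta^{-1}\ln n$. There are $c^*\in V^t$ and a predictor $\phi$ such that, in $(A,c^*)$, at most $2\delta n$ errors go from any vertex.*

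*Proof.* Take $\lceil2\delta^{-1}\ln n\rceil$ random roots. By a union bound, with positive probability any two vertices of the same type have rows $A(v,\cdot)$ differing in at most $\delta n$ places. Fix such roots. Adding roots preserves this property.

Suppose some row $A(v,\cdot)$ differs in more than $\delta n$ places from every function of the type. The entropy of a distribution, in nats, is at least one minus its largest probability. Hence $H(A(v,w)\mid\tau(w))>\delta$ for uniform $w$, and adding $v$ as a root raises $H(\tau(w))$ by more than $\delta$. This can happen at most $\delta^{-1}\ln n$ times.

Afterwards each row $A(v,\cdot)$ is within $\delta n$ places of some function $\psi_v$ of the type. Repeat roots to reach length $t$. Choose a vertex $v_\sigma$ of each occurring type $\sigma$ and put $\phi(\sigma,\sigma')=\psi_{v_\sigma}(\sigma')$, with arbitrary values elsewhere. The triangle inequality gives the claim. ∎

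**Definition 3.2 (Good roots).** Given $\phi,\delta,\eta$, a rooted graph is *good* if one can delete at most $2\eta n$ vertices so that at most $16\delta n$ errors go from any remaining vertex to remaining vertices. Otherwise it is *bad*.

**Lemma 3.3 (Test).** *Fix $\phi$. Let $0<\delta\le\frac12$, $0<\eta\le1$, $L\ge\delta^{-1}\ln n$, and suppose $u=\lceil100L/\eta\rceil\le n$. There is $T:\Omega_t\to[0,1]$ of cost $4u$ such that:*

1. *$T(x)\ge\frac12$ if at most $2\delta n$ errors go from every vertex;*
2. *$T(x)\le e^{-L}$ if $x$ is bad.*

The proof is in Appendix A.

We use these notions at the scales $\delta_j=2^{-j}$, $j\in[J]$. Each root is assigned a *level* in $[J]$. Let $\tau_j$ be the type with respect to the roots of levels at most $j$, and $P_j(x)$ its distribution. Among the roots of level $j$ there is a designated *tested block*, with a predictor $\phi_j$ and a tolerance $\eta_j$. We call $x$ *good at level $j$* if it is good for $\phi_j,\delta_j,\eta_j$ when rooted at this block alone.

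**Lemma 3.4 (Matching across scales).** *Let $x=(A,c)$ and $x'=(B,c')$ be good at every level, and put $d_j=\mathrm{TV}(P_j(x),P_j(x'))$. Then*
$$\frac{\mathrm{ed}(A,B)}{n^2}\le32\,\delta_J+64\sum_{j=1}^J\delta_j(d_j+4\eta_j).$$

*Proof.* For $j=J,J-1,\dots,1$, match as many still unmatched vertices of $A$ as possible to unmatched vertices of $B$ with the same $\tau_j$. Complete this to a bijection $\pi$. Since $\tau_{j+1}$ determines $\tau_j$, exactly $(1-d_j)n$ vertices of $A$ are matched after round $j$, and all of them keep their $\tau_j$.

Let $X_j$ consist of the vertices $v$ such that $\pi$ changes $\tau_j(v)$, or $v$ is deleted at level $j$ in $A$, or $\pi v$ is deleted at level $j$ in $B$. Then $|X_j|\le(d_j+4\eta_j)n$. Let $\ell(v)$ be the least $j$ with $v\in X_j$, or $J+1$ if there is none.

Charge each pair with $A(v,w)\ne B(\pi v,\pi w)$ to an endpoint $v$ with $\ell(v)\le\ell(w)$, and write $j=\ell(v)$. If $j\ge2$, both endpoints lie outside $X_{j-1}$. Then $\phi_{j-1}$ predicts the same label for $(v,w)$ and $(\pi v,\pi w)$, so one of these is an error between undeleted vertices. Hence $v$ is charged at most $32\delta_{j-1}n$ times. If $j=1$, it is charged at most $n\le64\delta_1n$ times. Summing over $v$ proves the bound. ∎

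## 4 Cauchy weights

By Lemma 3.4, we need roots in $A$ and $B$ with close type distributions. We will concentrate the distribution of the roots by multiplying it by a nonnegative function of small cost. By (1), both graphs keep half of the mass.

**Intuition.** Conditioning on a sampled vertex can separate distributions at distance $\eta$ at a rate as slow as $\eta^2$. This barrier is real. Cliques on $n/2$ and $(1/2+\varepsilon)n$ vertices, padded with isolated vertices, have statistically close samples until $s$ is of order $\varepsilon^{-2}$. To do better we must use the exact equality in (1), and we do so with unbounded weights. They rest on the $1$-stability of the Cauchy law, familiar from $\ell_1$ sketching (Indyk, 2006).

Fix $0<\theta\le\frac14$. A *Cauchy vector* $\xi$ has independent centred Cauchy coordinates, scaled so that $\mathbb E|\xi_a|^{2\theta}=1$. By stability,
$$\mathbb E\,|\langle\xi,Y\rangle|^{2\theta}=\|Y\|_1^{2\theta}\quad\text{for every vector }Y.\tag{2}$$
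In particular, this moment equals $1$ for every probability vector.

**Lemma 4.1 (Cauchy weights).** *Let $(P_x)$ be finitely many distributions on a finite set, let $w_x\ge0$, and put*
$$G=\mathbb E\Big(\sum_xw_x\langle\xi,P_x\rangle^2\Big)^{\theta}.$$

1. *Replacing all $P_x$ by their images under a common map does not increase $G$.*
2. *Suppose $\sum_x w_x=1$. Put $\bar P=\sum_x w_xP_x$ and $\Delta=\sum_x w_x\|P_x-\bar P\|_1$. Then $G\ge1+\theta\Delta^{1+2\theta}/200$.*

*Proof.* Let $g_x$ be independent standard Gaussians, put $c_\theta=\mathbb E|g_x|^{2\theta}\le1$, and let $Y=\sum_xg_x\sqrt{w_x}\,P_x$. Given $\xi$, the variable $\langle\xi,Y\rangle$ is centred Gaussian with variance $\sum_x w_x\langle\xi,P_x\rangle^2$. Computing $\mathbb E|\langle\xi,Y\rangle|^{2\theta}$ in both orders and using (2) gives
$$c_\theta\,G=\mathbb E\|Y\|_1^{2\theta}.$$
Merging coordinates does not increase the $\ell_1$ norm. This proves (1).

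For (2), write $Y=g_0\bar P+R$, where
$$g_0=\sum_x g_x\sqrt{w_x},\qquad R=\sum_x g_x\sqrt{w_x}\,(P_x-\bar P).$$
The standard Gaussian $g_0$ is uncorrelated with $R$, hence independent of it. The coordinates of $Y$ sum to $g_0$, so $\|Y\|_1\ge|g_0|$ always. This settles the case $\Delta=0$.

Let $\sigma$ be the sum of the standard deviations of the coordinates of $R$. Then
$$\sigma\ge\Delta,\qquad \mathbb E\|R\|_1=\sqrt{2/\pi}\,\sigma,\qquad \mathbb E\|R\|_1^2\le\sigma^2.$$
Paley–Zygmund gives $\Pr[\|R\|_1\ge\Delta/3]\ge1/7$. Since $\Delta\le2$, we also have $\Pr[|g_0|\le\Delta/9]\ge\Delta/12$. When both events occur, $\|Y\|_1\ge2\Delta/9$. Therefore
$$c_\theta(G-1)=\mathbb E\big[\|Y\|_1^{2\theta}-|g_0|^{2\theta}\big]\ge\frac{\Delta}{84}\,(2^{2\theta}-1)\Big(\frac\Delta9\Big)^{2\theta}\ge\frac{\theta\Delta^{1+2\theta}}{200}.\qquad∎$$

## 5 The rate 1/k

**Theorem 5.1 (Upper bound).** *There is an absolute constant $C$ such that, for $0<\varepsilon\le\frac12$, either condition below implies $\mathrm{ed}(A,B)\le\varepsilon n^2$:*

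1. *$A$ and $B$ have the same $s$-deck, with $s\ge C\varepsilon^{-1}\ln^2n\,\ln^4(2/\varepsilon)$;*
2. *$A$ and $B$ have the same $k$-Spectrum, with $k\ge C\varepsilon^{-1}\ln^3n\,\ln^4(2/\varepsilon)$.*

**Intuition.** We add Cauchy weights until a fractional moment of the total mass stops growing quickly. The type distributions are then concentrated. This follows the logic of pinning arguments (Montanari, 2008; Raghavendra and Tan, 2012), with a fractional moment in place of entropy.

The weights at fine scales create a difficulty, because they can push all the mass onto roots that are bad at a coarse scale. We therefore allow extra, untested roots. If bad roots were strongly favoured, we could keep them as untested roots and add a fresh good block. At an optimum, this move cannot help.

*Proof.* By Lemma 2.1 it suffices to treat decks. We show, for every integer $J\ge1$ and a large absolute constant $C_0$, that equal $s$-decks with
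$$s\ge C_0\,2^JJ^4\ln^2n$$
imply $\mathrm{ed}(A,B)=O(2^{-J}n^2)$. Taking $J=\log_2(1/\varepsilon)+O(1)$ then proves the theorem. We may assume $s<n$.

**Setup.** Put $\theta=1/(4J)$ and, for $j\in[J]$,
$$\delta_j=2^{-j},\quad t_j=2^j\lceil4\ln n\rceil,\quad \eta_j=\frac{2^{j-J}}J,\quad \kappa_j=\frac{\eta_j}J,\quad L_j=16J^2t_j\ln n.$$
Lemma 3.1 gives a predictor $\phi_j$ and a tuple $c_j^A\in V^{t_j}$ at scale $\delta_j$. Lemma 3.3, applied with $\phi_j,\delta_j,\eta_j,L_j$, gives a test $T_j$ of cost $O(2^JJ^3\ln^2n)$. Its hypothesis $u\le n$ holds because $s<n$ and $C_0$ is large.

We have $T_j(A,c_j^A)\ge\frac12$. By (1), the mean of $T_j(B,\cdot)$ is at least $\frac12n^{-t_j}$. So there is also a tuple $c_j^B$ such that
$$T_j(K,c_j^K)\ge\tfrac12n^{-t_j}\qquad\text{for }K\in\{A,B\}.\tag{3}$$

A *configuration* is a pair $b,m\in\mathbb Z_{\ge0}^J$. At level $j$ it has a tested block of $t_j$ roots and $b_j$ further *free* roots. Let $\Omega$ be the corresponding set of rooted graphs. For independent Cauchy vectors $\xi^{j,l}$, indexed by the possible values of $\tau_j$, define
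$$W(x)=\prod_{j=1}^J\Big(T_j(x)\prod_{l=1}^{m_j}\langle\xi^{j,l},P_j(x)\rangle^2\Big),\qquad Z=\mathbb E_{x\in\Omega}W(x),\qquad \mathcal Z(b,m)=\mathbb E_\xi Z^\theta.$$
Here $T_j$ reads only the graph and its tested block of level $j$. We maximize
$$\Phi(b,m)=\ln\mathcal Z(b,m)-\sum_j\kappa_jm_j-2\ln n\sum_j(J+1-j)\,b_j.$$
By (2) and (3), $\Phi$ is finite.

**Step 1: a maximizer exists and has small cost.** Fix $j$. Obtain $(b',m')$ from $(b,m)$ by setting $m_i=0$ for all $i\le j$ and moving all free roots of levels at most $j$ to level $j+1$. If $j=J$, delete these roots instead.

The product $F$ of the removed Cauchy factors depends only on the graph and the roots of levels at most $j$. Call these data $z$. They take $2n^{\sum_{i\le j}(t_i+b_i)}$ values.

Write $Z=\sum_zF(z)Z_z$, where the $Z_z\ge0$ are independent of $F$. Their sum $Z'$ satisfies $\mathbb E(Z')^\theta=\mathcal Z(b',m')$, because the remaining factors see the same roots after the move. Since $Z^\theta\le\sum_zF(z)^\theta(Z')^\theta$ and $\mathbb EF(z)^\theta=1$ by (2),
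$$\mathcal Z(b,m)\le2n^{\sum_{i\le j}(t_i+b_i)}\,\mathcal Z(b',m').$$
Each moved root lowers the penalty by at least $2\ln n$. Also $\ln2+\ln n\sum_{i\le j}t_i\le2t_j\ln n$. Hence
$$\Phi(b,m)\le\Phi(b',m')+2t_j\ln n-\sum_{i\le j}(b_i\ln n+\kappa_im_i).\tag{4}$$

For $j=J$ we have $(b',m')=(0,0)$. So $\Phi$ tends to $-\infty$ at infinity and attains its maximum. Fix a maximizer $(b,m)$ for the rest of the proof. By (4),
$$\sum_ib_i\le2t_J,\qquad m_j\le\frac{2t_j\ln n}{\kappa_j}=O(2^JJ^2\ln^2n).$$
For every value of $\xi$, the number of roots plus the cost of $W$ is therefore $O(2^JJ^4\ln^2n)$, which is at most $s$.

When $Z>0$, let $\mu_\xi$ be the distribution on $\Omega$ proportional to $W$. By (1),
$$\mu_\xi(K=A)=\mu_\xi(K=B)=\tfrac12.\tag{5}$$
Write $\mathbb E^*$ for expectation when the law of $\xi$ is reweighted by $Z^\theta/\mathcal Z(b,m)$.

**Step 2: the type distributions concentrate.** Let $\bar P_j$ be the $\mu_\xi$-mean of $P_j(x)$, and let $\Delta_j$ be the $\mu_\xi$-mean of $\|P_j(x)-\bar P_j\|_1$. Let $e_j$ be the $j$-th unit vector. Maximality and Lemma 4.1(2), applied conditionally on the existing Cauchy vectors, give
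$$e^{\kappa_j}\ge\frac{\mathcal Z(b,m+e_j)}{\mathcal Z(b,m)}\ge1+\frac\theta{200}\,\mathbb E^*\Delta_j^{1+2\theta}.$$
Since $\kappa_j\le1$, this yields $\mathbb E^*\Delta_j^{1+2\theta}\le400\kappa_j/\theta=1600\eta_j$. If $\Delta_j\ge4^{-J}$, then $\Delta_j^{2\theta}\ge\frac12$. Thus
$$\mathbb E^*\Delta_j\le4^{-J}+3200\eta_j\le3201\eta_j.\tag{6}$$

**Step 3: the roots are good.** Fix $j$, and let $\tilde Z$ be $Z$ with the factor $T_j$ omitted.

Consider the configuration $(b+t_je_j,m)$. Identify its $t_j$ additional free roots with the old tested block of level $j$. In the average over rooted graphs, keep only the terms whose new tested block equals $c_j^K$. These terms are indexed by the old set $\Omega$. The restriction contributes a factor $n^{-t_j}$, and the new test contributes at least $\frac12n^{-t_j}$ by (3).

In these terms, the types at levels below $j$ are unchanged. At the other levels, the old types are the images of the new types under a fixed coordinate projection. Apply Lemma 4.1(1) to one Cauchy factor at a time, conditioning on the others. We obtain
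$$\mathcal Z(b+t_je_j,m)\ge\big(\tfrac12n^{-2t_j}\big)^\theta\,\mathbb E\tilde Z^\theta.$$
By maximality, the left side is at most $n^{2Jt_j}\mathcal Z(b,m)$. Hence $\mathbb E\tilde Z^\theta\le n^{3Jt_j}\mathcal Z(b,m)$.

Let $p_j$ be the $\mu_\xi$-probability of being bad at level $j$. By Lemma 3.3, $p_jZ\le e^{-L_j}\tilde Z$. Since $p_j\le p_j^\theta$ and $\theta L_j=4Jt_j\ln n$,
$$\mathbb E^*p_j\le\frac{\mathbb E(p_jZ)^\theta}{\mathcal Z(b,m)}\le e^{-\theta L_j}n^{3Jt_j}=n^{-Jt_j}\le4^{-J}.\tag{7}$$

**Step 4: matching.** Draw $\xi$ from the reweighted law. Then draw $x$ and $x'$ from $\mu_\xi$, conditioned on $K=A$ and $K=B$ respectively. By (5) and (7), both are good at all levels except with probability at most $2J4^{-J}\le2^{-J}$.

By (5) and the triangle inequality through $\bar P_j$, the expectation of $\mathrm{TV}(P_j(x),P_j(x'))$ is at most $\mathbb E^*\Delta_j$. Apply Lemma 3.4 when both are good, and the bound $\mathrm{ed}(A,B)\le n^2$ otherwise. Taking expectations and using (6),
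$$\frac{\mathrm{ed}(A,B)}{n^2}\le33\cdot2^{-J}+64\cdot3205\sum_{j=1}^J\delta_j\eta_j=O(2^{-J}),$$
because $\delta_j\eta_j=2^{-J}/J$. ∎

## 6 Distant graphs with equal spectra

**Theorem 6.1 (Lower bound).** *For each $\gamma\in(0,1)$ there is $c>0$ such that the following holds for large $n$ and every integer $1\le q\le n^{1-\gamma}$. There are simple $n$-vertex graphs at edit distance at least $2^{-22}n^2/q$ that have the same $s$-deck for $s\le cq\ln^2n$ and the same $k$-Spectrum for $k\le cq\ln^3n$.*

The construction twists parity constraints, as in Cai et al. (1992) and the robust version of O'Donnell et al. (2014). The constraints form an expander code (Sipser and Spielman, 1996). The logarithmic factors come from the gadget, in which a group of order $2^{t^2}$ acts on only $2^{O(t)}$ vertices.

### 6.1 Construction

Put $C_1=\lceil2^{16}/\gamma^2\rceil$, $D=C_1t^2$ and $N=qD2^{2t-1}$, where $t$ is the largest integer for which $5N/4\le n$. For large $n$ we have $N\ge n/20$ and $t\ge\frac\gamma2\ln n$.

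**Lemma 6.2 (Ingredients).** *There are $\alpha,\alpha'>0$, depending only on $C_1$, such that for large $t$ the following objects exist: vectors $\beta_j$ for $j\in[8t]$ and $a_\sigma,u_\sigma$ for $\sigma\in[D]$, all in $\mathbb F_2^t$, and a $D$-regular bipartite multigraph $Q$ with $q$ nodes on each side. They satisfy:*

1. *Every $v\ne0$ has $\beta_j\cdot v=1$ for at least $2t$ indices $j$.*
2. *The $u_\sigma$ are distinct and nonzero. No $a_\sigma$ lies in the span of at most $\alpha t$ of the $\beta_j$.*
3. *$\sum_{\sigma\in I}a_\sigma u_\sigma^{\mathsf T}\ne0$ whenever $0<|I|\le\alpha D$.*
4. *A nonempty edge set of $Q$ in which every node has degree $0$ or more than $\alpha D$ has at least $\alpha'qD$ edges.*

Random choices work, as we show in Appendix B.

Number the edges $e$ at each node $z$ of $Q$ bijectively by $\sigma(z,e)\in[D]$. Define a bipartite graph $\Gamma$ as follows.

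- A *left vertex* is a pair $(e,v)$, where $e\in E(Q)$ and $v$ assigns a vector $v_z\in\mathbb F_2^t$ to each end $z$ of $e$. There are $2N$ left vertices.
- A *right vertex* is a triple $(z,j,y)\in V(Q)\times[8t]\times\mathbb F_2^t$. Each triple is taken in $C_1t2^{t-7}$ copies, giving $N/4$ right vertices.
- They are adjacent when $z\in e$ and $\beta_j\cdot v_z+y\cdot u_{\sigma(z,e)}=1$.

Put $\lambda(e,v)=\sum_{z\in e}a_{\sigma(z,e)}\cdot v_z$. For $\omega\in\mathbb F_2^{E(Q)}$, let $U_\omega$ be the set of left vertices with $\lambda(e,v)=\omega_e$. It has size $N$. Let $G_\omega$ be the subgraph induced by $U_\omega$ and all right vertices, padded to $n$ vertices with isolated ones.

### 6.2 The spectra agree

**Proposition 6.3.** *If a graph $F$ has fewer than $\alpha'qD$ vertices, or fewer than $\alpha\alpha'qDt$ edges, then $\hom(F,G_\omega)$ does not depend on $\omega$.*

*Proof.* We may assume that $F$ has no isolated vertices. The *shape* of a homomorphism $\psi:F\to\Gamma$ records everything about each image except the vectors $v_z$ and $y$. A fixed shape contributes
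$$\sum_\psi\ \prod_{x\text{ left}}\frac{1+(-1)^{\omega_{e(x)}+\lambda(\psi x)}}2$$
to $\hom(F,G_\omega)$. Expand the product. The term indexed by a set $S$ of vertices mapped to the left is a constant times
$$(-1)^{\sum_{e\in O}\omega_e}\,\Sigma_S,\qquad \Sigma_S=\sum_\psi(-1)^{\sum_{x\in S}\lambda(\psi x)}.$$
Here $O$ is the set of edges of $Q$ that occur an odd number of times as $e(x)$ with $x\in S$. The term depends on $\omega$ only if $O\ne\emptyset$ and $\Sigma_S\ne0$. Assume both.

Fix a node $z$ and a matrix $M\in\mathbb F_2^{t\times t}$. On the vertices of $\Gamma$ at $z$, apply
$$v_z\mapsto v_z+Mu_{\sigma(z,e)},\qquad y\mapsto y+M^{\mathsf T}\beta_j.$$
This is an automorphism of $\Gamma$ and preserves shapes. It multiplies every summand of $\Sigma_S$ by $(-1)^{\sum_{\sigma\in I}a_\sigma^{\mathsf T}Mu_\sigma}$, where $I=\{\sigma(z,e):z\in e\in O\}$. This sign must be $+1$ for every $M$, so $\sum_{\sigma\in I}a_\sigma u_\sigma^{\mathsf T}=0$. Properties (3) and (4) now give $|S|\ge|O|\ge\alpha'qD$.

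Next suppose some $x\in S$ has degree at most $\alpha t$ in $F$, and pick $z\in e(x)$. By property (2), some vector $w$ is orthogonal to the $\beta_j$ of all neighbours of $x$ and has $a_{\sigma(z,e(x))}\cdot w=1$. Add $w$ to the vector $v_z$ of $\psi(x)$ alone. This is a sign-reversing involution on the summands of $\Sigma_S$, a contradiction.

Thus $S$ is an independent set of at least $\alpha'qD$ vertices, each of degree more than $\alpha t$. This contradicts either hypothesis on $F$. ∎

The number of injective homomorphisms from $F$ is a linear combination of homomorphism counts from quotients of $F$, which have no more vertices or edges than $F$. Injective counts with at most $s$ vertices determine the $s$-deck, and those with at most $k$ edges determine the $k$-Spectrum. So all $G_\omega$ have the equal decks and spectra required by Theorem 6.1.

### 6.3 The graphs are far apart

**Proposition 6.4.** *Some $\omega$ satisfies $\mathrm{ed}(G_\omega,G_0)>2^{-13}N^2/q$.*

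*Proof.* Any two left vertices of $\Gamma$ differ on at least a fraction $1/(8q)$ of the right vertices. If they have the same $e$, property (1) gives a difference on at least a quarter of the right vertices at some end of $e$. If their edges differ, property (2) gives a difference on half of the right vertices at any end of the first edge.

Suppose a bijection $\pi:V(G_\omega)\to V(G_0)$ has at most $2^{-13}N^2/q$ mismatched pairs. Draw $h=\lceil200q\ln n\rceil$ independent uniform right vertices $r_1,\dots,r_h$. By the Chernoff and Markov inequalities, some outcome has both of the following properties.

- Any two left vertices of $\Gamma$ differ in more than $h/(16q)$ of the sampled positions.
- At most $2^{-10}hN/q$ pairs $(x,i)\in U_\omega\times[h]$ have $\{x,r_i\}$ mismatched.

In particular, at most $N/32$ vertices of $U_\omega$ have more than $h/(32q)$ mismatched positions.

Call $(r_i,\pi r_i)_{i\le h}$ a *certificate* for $\omega$. It determines a set $U^*$ of left vertices of $\Gamma$: those whose adjacency vector to $(r_i)$ is within Hamming distance $h/(32q)$ of the adjacency vector of some vertex of $G_0$ to $(\pi r_i)$. Each adjacency vector from $G_0$ accounts for at most one left vertex. Therefore
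$$|U^*|\le5N/4+1,\qquad |U_\omega\setminus U^*|\le N/32.$$

If $\omega$ and $\omega'$ share a certificate, then $|U_\omega\cup U_{\omega'}|\le11N/8$. So they differ in at most $3/8$ of their $qD$ coordinates. By Hoeffding's inequality, one certificate serves at most a fraction $e^{-qD/32}\le e^{-512q\ln^2n}$ of all $\omega$. There are at most $n^{2h}\le e^{402q\ln^2n}$ certificates, so some $\omega$ has none. ∎

Since $N\ge n/20$, Theorem 6.1 follows.

*Proof of Theorem 1.1.* Put $\rho=\ln^3n/k\le1$. For the upper bound, apply Theorem 5.1 with $\varepsilon=C'\rho\ln^4(2/\rho)$ and $C'$ large. If $\varepsilon>\frac12$, the bound is trivial. For the lower bound, apply Theorem 6.1 with $q=\lceil1/(c\rho)\rceil$, which is at most $n^{1-\gamma}$ for large $n$. For decks, use $\rho=\ln^2n/k$. ∎

## 7 Consequences for WL tests and graph learning

Bellante et al. (2025) found experimentally that their doubly-reduced spectra and the 1-WL test are incomparable. On individual pairs, WL can be far stronger than even the full spectra. For instance, 1-WL separates the $n$-vertex path from every other graph, while its $\lfloor n/2\rfloor$-deck does not (Spinoza and West, 2019).

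In worst-case resolution, however, the two hierarchies are close. Dahan et al. (2026) show that $k$-WL-equivalent graphs are within edit distance $O(n^2\log n/k)$. Theorem 1.1 achieves the same rate, up to logarithmic factors, from subgraph counts alone.

Dahan et al. also construct, for all $k\le n$, $k$-WL-equivalent graphs of order $\Theta(n)$ at distance $n^2/k$. Such graphs have equal $k$-decks and $k$-Spectra (Dvořák, 2010). So our upper bounds remain tight up to logarithmic factors through linear $k$. The preprint arXiv:2612.11574 obtains quadratic distance at logarithmic WL dimension.

Our result is also a quantitative approximation theorem. Call a graph parameter *Lipschitz* if one edit changes it by at most $1$.

**Corollary 7.1 (Approximation rate).** *Every Lipschitz parameter of $n$-vertex graphs is within $E_n(k)/2$ of a function of the $k$-Spectrum. For some Lipschitz parameter, no function of invariant polynomials of degree at most $k$ does better.*

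*Proof.* On each class of graphs with equal spectra, use the midpoint of the parameter's range. Conversely, take $A,B$ attaining $E_n(k)$ and the parameter $\mathrm{ed}(\cdot,A)$. All invariant polynomials of degree at most $k$ agree on $A$ and $B$. ∎

## 8 Conclusion

Resolving all graphs to within $\varepsilon n^2$ edits takes correlations of order $\varepsilon^{-1}\ln^3n$, or induced subgraphs on $\varepsilon^{-1}\ln^2n$ vertices. For small $\varepsilon\ge n^{-1+\gamma}$, both quantities are determined up to a factor $O_\gamma(\ln^4(2/\varepsilon))$.

**Future directions.** (1) We do not know whether the factor $\ln^4(2/\varepsilon)$ can be removed. (2) Our upper bound treats categorical data, and the rate for arbitrary real weights remains open. (3) The theorem concerns exact, unreduced spectra. It would be useful to find a small explicit set of entries with the same resolution.

## Appendix A. The test

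We prove Lemma 3.3 using the lower-tail inequality of Janson (1990), which we first state. Choose elements of a finite set independently, and let $X$ count the members of a fixed set family that are entirely chosen. Let $\bar\Delta$ be the sum, over ordered pairs of intersecting members (equal pairs included), of the probability that both are chosen. Then
$$\Pr\big[X\le\tfrac12\mathbb EX\big]\le\exp\big(-(\mathbb EX)^2/(8\bar\Delta)\big).$$

Let $R,S\subseteq V$ be independent random sets, each containing every vertex independently with probability $\rho=u/n$. *Accept* if $|R|,|S|\le2u$ and at most $4\delta u$ errors go from each $v\in R$ into $S$. Let $T(x)$ be the acceptance probability.

This probability is a sum over pairs of sets of size at most $2u$. Each summand depends only on their sizes and on the labels among the roots, $R$ and $S$. So $T$ has cost $4u$.

**Part 1.** We have $\delta u\ge100\ln n$. By Chernoff bounds, the rejection probability is at most $ne^{-2\delta u/3}+2e^{-u/3}\le\frac12$.

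**Part 2.** Put $h=\lfloor16\delta n\rfloor+1$. Build a set $U$ greedily. Add a new vertex whenever we can select $h$ errors going from it, while keeping the number of selected errors into every vertex at most $h$.

At the end, let $U'$ be the set of vertices receiving exactly $h$ selected errors. Then $|U'|\le|U|$. At most $h-1\le16\delta n$ errors go from any vertex outside $U$ into $V\setminus U'$. If $|U|\le\eta n$, deleting $U\cup U'$ would show that $x$ is good. Hence $|U|>\eta n$.

Put $a=\rho|U|>\eta u$ and $\beta=\rho h>16\delta u\ge1$. Let $X$ count the selected errors from $R$ to $S$, with two copies of $V$ as the ground set. Then
$$\mathbb EX=a\beta,\qquad \bar\Delta\le a\beta(1+2\beta)\le3a\beta^2.$$
Thus $\Pr[X\le a\beta/2]\le e^{-a/24}$. Also $\Pr[|R\cap U|\ge2a]\le e^{-a/3}$.

Outside these two events, more than $\beta/4>4\delta u$ errors go from some vertex of $R$ into $S$, and the test rejects. Therefore $T(x)\le2e^{-\eta u/24}\le e^{-L}$. ∎

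## Appendix B. The random ingredients

We prove Lemma 6.2. Choose all vectors independently and uniformly. Form $Q$ from a uniform matching between the $qD$ half-edges on each side. Let $H_2$ be the binary entropy, and take $\alpha<\frac12$ so small that $8H_2(\alpha/8)\le\frac12$ and $C_1H_2(\alpha)\le\frac12$. We show that each property fails with probability $o(1)$ as $t\to\infty$, uniformly in $q$.

**Property 1.** By Hoeffding's inequality, the failure probability is at most $2^te^{-t}$.

**Property 2.** There are at most $2^{t/2}$ sums of at most $\alpha t$ of the $\beta_j$. So the failure probability is at most $D^22^{-t}+D2^{-t/2}$.

**Property 3.** For a matrix $M$ we have $\mathbb E_{a,u}(-1)^{a^{\mathsf T}Mu}=2^{-\operatorname{rank}M}$. At most $4\cdot2^{r(2t-r)}$ matrices have rank $r$. For $|I|=w$, Fourier inversion gives
$$\Pr\Big[\sum_{\sigma\in I}a_\sigma u_\sigma^{\mathsf T}=0\Big]=\mathbb E_M\,2^{-w\operatorname{rank}M}\le4\sum_{r=0}^t2^{-(t-r)^2-rw}\le4(t+1)\,2^{-\frac34t\min(w,t)}.$$
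The last step uses $(t-r)^2+rw'\ge tw'-w'^2/4$ with $w'=\min(w,t)$.

There are at most $D^w$ sets of each size $w\le t$. There are at most $2^{t^2/2}$ sets in total with sizes between $t$ and $\alpha D$. Both union bounds tend to $0$.

**Property 4.** Let $O$ be an edge set as in the statement. Let $y\ge1$ be the larger of the numbers of nodes that it touches on the two sides. Then $|O|>\alpha Dy$, and $O$ lies between two sets of $y$ nodes.

The probability that some two sets of $y$ nodes, one on each side, span at least $\alpha Dy$ edges is at most
$$(eq/y)^{2y}\,2^{Dy}\,(y/q)^{\alpha Dy}.$$
If $y\le2^{-4/\alpha}q$ and $\alpha D\ge4$, this is at most $(e^22^{-D})^y$, whose sum over $y\ge1$ is $o(1)$. So, with high probability, every such $O$ has $y>2^{-4/\alpha}q$. The property follows with $\alpha'=\alpha2^{-4/\alpha}$. ∎
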